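# Approximating the Cut-Norm in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon and Naor gave a polynomial time algorithm that finds, in any real $n$ by $m$ matrix $A$, a submatrix whose sum has absolute value at least $0.56$ times the cut-norm of $A$. Raghavendra and Steurer raised the ratio to $1/K_G-\epsilon$, where $K_G$ is Grothendieck's constant, and showed that this is optimal under the Unique Games Conjecture. We attain the same ratio, for every fixed $\epsilon>0$, by a randomized algorithm that takes $O(nm)$ steps of unit-cost real arithmetic, with no logarithmic factors. No constant ratio is possible in time $o(nm)$. The same method attains this ratio on $n$ by $n$ matrices with $n^{3/2}(\log n)^{O(1)}$ quantum queries, and the exponent $3/2$ is optimal.

## 1 Introduction

For a real $n$ by $m$ matrix $A=(a_{ij})$, a set of rows $I$ and a set of columns $J$, put $A(I,J)=\sum_{i\in I,j\in J}a_{ij}$. The largest value of $|A(I,J)|$ is the *cut-norm* $\|A\|_C$, on which Frieze and Kannan [11] based their algorithms for dense problems. Alon and Naor [2] showed how to find $I,J$ with $E|A(I,J)|\ge0.56\|A\|_C$ in polynomial time. Their algorithm works with the two norms

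$$\|A\|_{\infty\mapsto1}=\max_{x_i,y_j\in\{-1,1\}}\sum_{ij}a_{ij}x_iy_j,\qquad \mathrm{SDP}(A)=\max_{|u_i|,|v_j|\le1}\sum_{ij}a_{ij}\,u_i\cdot v_j .$$

Here $u_i,v_j$ are Euclidean vectors, so the second norm is the value of a semidefinite program. Grothendieck's Inequality [12] states that $\mathrm{SDP}(A)\le K_G\|A\|_{\infty\mapsto1}$.

The question of the best ratio has since been answered. Raghavendra and Steurer [22] obtained the ratio $1/K_G-\epsilon$ in polynomial time for each fixed $\epsilon$, and proved that every constant above $1/K_G$ is NP-hard under the Unique Games Conjecture. A proof of that conjecture is announced in [20]. The classical upper bound on $K_G$ was first improved in [8], and after further work, including [23], it is known that $1.773\le K_G\le1.7799$ ([15], see also [21]).

This leaves the running time. The algorithms of [11] and [10] are fast, but their error is a fixed fraction of $nm\max|a_{ij}|$. The nearly linear time semidefinite solver of Lee and Padmanabhan [18], which builds on [5], has error $\epsilon\sum|a_{ij}|$. Neither guarantee gives a constant ratio, since an $n$ by $n$ matrix of signs can have cut-norm $O(n^{3/2})$. Interior point methods are accurate enough, but take time $\tilde O(n^{\omega+1/2})$, where $\omega$ is the exponent of matrix multiplication (see [18]). We have not found in the literature a linear time algorithm with any constant ratio for general matrices.

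We give such an algorithm, and it has the ratio of [22]. *For every fixed $\epsilon>0$, a randomized algorithm finds in time $O(nm)$ sets $I,J$ which, with probability at least $1-\epsilon$, satisfy $|A(I,J)|\ge(1/K_G-\epsilon)\|A\|_C$* (Theorem 5.4). By [15], the ratio can be taken to be $0.5618$.

Time is measured on a real RAM. An arithmetic operation, a square root, a comparison, or a uniform or Gaussian sample costs one step, and addresses are integers of $O(\log nm)$ bits. We use no floor operation and never pack several numbers into one real. The constant in the running time depends on $\epsilon$ and is very large.

There are three difficulties. Even for one eigenvector, the power method uses about $\log n$ products. Moreover, an eigenvector may be concentrated on a few coordinates, and then it is useless for the cut-norm. We delete such coordinates while the iteration runs, and a convexity argument shows that no restart is needed. To keep the deletions independent of the iterate, we run about $\log n$ copies and spend one in each round. This gives about $\log^2n$ products in all, and we compute them at the price of one by tolerating noise and using table lookup twice.

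Several ingredients come from earlier work. Table lookup for matrix products goes back to [4] (see also [19]), and random quantization of matrices appears in [1]. The weights of Subsection 5.1 form a Grothendieck factorization, for which Tropp [24] gave a polynomial time algorithm. Subsection 5.2 is a conditional gradient method in the manner of [14], with the constraints replaced by a penalty as in [18]. The final rounding is the idea of [22]. Noisy power methods are studied in [13], and in [9], where one is used to find a top eigenvector in quantum time $n^{3/2+o(1)}$.

Our iteration has a similar consequence: for fixed $\epsilon$, the ratio $1/K_G-\epsilon$ is attainable on $n$ by $n$ matrices with $n^{3/2}(\log n)^{O(1)}$ quantum queries, and any constant ratio needs $\Omega(n^{3/2})$. The earlier quantum bounds for this semidefinite program [6, 7] are at least quadratic on dense matrices.

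Sections 2 and 3 develop the fast products, Section 4 analyzes the power method with deletions, and Section 5 assembles the algorithm. Section 6 treats quantum queries, and Section 7 contains some remarks. Throughout, $\epsilon\le1/10$ is fixed. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on it, while $C$ and $c$ denote absolute positive constants. We write $|\cdot|$, $|\cdot|_1$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$, operator and Frobenius norms.

## 2 Preparing the matrix

Following [2], add a row and a column to $A$ so that all row and column sums vanish, and call the result $A'$. If $x,y$ are sign vectors and $I,J$ are their sets of positive coordinates, then $x^TA'y=4A'(I,J)$. Complementing $I$ or $J$ only changes the sign, so we can make them avoid the new row and column. Thus $\|A'\|_{\infty\mapsto1}=4\|A\|_C$, and it suffices to find good sign vectors for the norm $\|\cdot\|_{\infty\mapsto1}$.

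Let $a_i$ and $a^j$ denote the rows and columns of $A\ne0$. Taking orthonormal vectors on one side of the semidefinite program gives

$$\sum_i|a_i|,\ \ \sum_j|a^j|\ \le\ \mathrm{SDP}(A)\ \le\ 2\|A\|_{\infty\mapsto1}.\tag{1}$$

**Lemma 2.1** *At a loss of $C\epsilon$ in the ratio and $o(1)$ in the success probability, we may assume that $n$ is large in terms of $\epsilon$ and that $n\le m\le n^3$.*

**Proof:** Transpose so that $n\le m$. Given $x$, the best $y$ has value $|A^Tx|_1$ and is found in linear time. If $n$ is bounded, try every $x$.

Suppose $m>n^3$, and put $\sigma=\sum_j|a^j|$. Draw $n^3$ columns independently, choosing $a^j$ with probability $|a^j|/\sigma$ and multiplying it by $\sigma/(n^3|a^j|)$. This takes time $O(nm+n^3\log m)=O(nm)$. For the resulting matrix $A_1$ and a sign vector $x$, the number $|A_1^Tx|_1$ is an average of $n^3$ independent variables in $[0,\sigma\sqrt n]$ with mean $|A^Tx|_1$. By Hoeffding's Inequality it is within $\epsilon\sigma$ of its mean for all $x$, except with probability $2^{n+1}e^{-2\epsilon^2n^2}$. By (1), it suffices to find $x$ for $A_1$. $\square$

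Scale $A$ so that $\max|a_{ij}|=1$, and erase the entries of absolute value below $\epsilon/(nm)$. This changes the value of any pair of sign vectors by at most $\epsilon\le\epsilon\|A\|_{\infty\mapsto1}$. Put $\Lambda=3/\epsilon$, and let $\ell=\Theta(\log n)$ be the largest power of four with $(22\Lambda)^\ell\le n^{1/4}$.

Group the rows into $O(\log n)$ classes, so that the norms in each class agree up to a factor of $2$. Pad each class with zero rows to make its size divisible by $\ell$, and treat the columns in the same way. The matrix now splits into $\ell$ by $\ell$ *tiles*, each within one row class and one column class. To a tile of Frobenius norm $f>0$ assign as its *step* the power of two in $(\epsilon f/2\ell,\ \epsilon f/\ell]$. A zero tile has step $1$. Round every entry, independently and without bias, to one of the adjacent multiples of its step. Call the result $\tilde A$.

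**Lemma 2.2** *Each tile of $\tilde A$ is its step times an integer matrix of Frobenius norm at most $\Lambda\ell$. The matrix $\tilde A$ can be computed in time $O(nm)$, and $E\|\tilde A-A\|_{\infty\mapsto1}\le20\epsilon\|A\|_{\infty\mapsto1}$.*

**Proof:** The integer matrix has norm at most $2\ell/\epsilon+\ell\le\Lambda\ell$. Its entries therefore have average absolute value at most $\Lambda$, so we can afford to round by counting. Each step is found by $O(\log n)$ halvings.

Let $e_i,e^j$ be the rows and columns of $\tilde A-A$. Zero rows do not change. For any other row, $|e_i|^2$ is at most $\epsilon^2/\ell$ times the sum of the squared norms of the $\ell$ rows that share its tiles. Hence $|e_i|\le2\epsilon|a_i|$, and likewise $|e^j|\le2\epsilon|a^j|$. Let $\xi_i$ be independent random signs, and let $y$ range over sign vectors. By symmetrization,

$$E\max_y\sum_i|e_i\cdot y|\le\max_y\sum_iE|e_i\cdot y|+2E\max_y\Big|\sum_i\xi_i|e_i\cdot y|\Big|.$$

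The contraction principle [17, Theorem 4.12] removes the inner absolute values in the last term at the cost of a factor $2$. The right hand side is thus at most $\sum_i(E|e_i|^2)^{1/2}+4\sum_j(E|e^j|^2)^{1/2}$, and (1) completes the proof. $\square$

We may assume $\tilde A\ne0$. From now on we work with the symmetric $N$ by $N$ matrix

$$W=(w_{ij})=\begin{pmatrix}0&\tilde A\\ \tilde A^T&0\end{pmatrix},\qquad n\le N\le3m,$$

and put $V=2\,\mathrm{SDP}(\tilde A)$. For vectors of length at most $1$ we have $\sum w_{ij}u_i\cdot v_j\le V$, and equality is attained with $v=u$.

Given *weights* $d_i>0$, write

$$D=\mathrm{diag}(d_i),\qquad B=(b_{ij})=D^{-1/2}WD^{-1/2},\qquad \mu_i=d_i/\mathrm{tr}D .$$

The weights are *admissible* if $\|B\|\le1$, in which case $V\le\mathrm{tr}D$. In Sections 3 to 5 all weights are powers of four between $n^{-C}$ and $n^C$.

## 3 Multiplying many vectors at once

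A *noisy product* by a matrix $M$, of *level* $s>0$ and *precision* $q$, is a random map

$$z\mapsto Mz+G(g+e).$$

Here $G$ is a matrix that does not depend on $z$, with $\|G\|_F=s$, and $g$ is a fresh standard Gaussian vector. Given $z$ and $g$, the entries of $e$ are independent, have mean zero, and lie in $[-1/q,1/q]$.

In this section we compute about $\log n$ noisy products in time $O(nm/\log n)$. We twice use the fact that for $r\ge1$,

$$\#\{y\in\mathbb Z^k:\ |y|_1\le rk\}\le2^k\binom{k+\lfloor rk\rfloor}{k}\le(11r)^k.\tag{2}$$

The tiles cut the rows of $W$, outside the two zero blocks, into $P=\Theta(nm/\log n)$ *segments* of length $\ell$. Each segment is a step times an integer vector $\sigma$. By Lemma 2.2, $|\sigma|\le\Lambda\ell$, and the average of $|\sigma|^2$ is at most $\Lambda^2\ell$.

The *depth* of a segment is the least $j\ge0$ with $|\sigma|\le2^j\Lambda\sqrt\ell$. Thus $2^j\le\sqrt\ell$, and at most $4^{1-j}P$ segments have depth $j$. Cut each segment of depth $j$ into $2^j$ equal intervals, called *pieces*. There are $P_j\le2^{2-j}P$ pieces of depth $j$, and $P'\le8P$ pieces in all.

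The integer vector of a piece of depth $j$ has length $\ell'=\ell/2^j$ and $\ell_1$ norm at most $4^j\Lambda\ell'$. By (2), the number of possibilities is at most $(11\cdot4^j\Lambda)^{\ell'}\le(22\Lambda)^\ell\le n^{1/4}$. We give these vectors serial numbers, separately for each depth, by inserting their unary encodings into a binary trie. This is done once, in time $O(nm)$.

**Lemma 3.1** *Suppose the weights are admissible, and let $q\le r$ and $k$ be positive integers with $(11r)^k\le n^{1/4}$. For every $s>0$ there is a noisy product by $B$, of level $s$ and precision $q$, that can be applied independently to any $k$ vectors $z_1,\dots,z_k$ in total expected time*

$$O\Big(P\Big(1+\frac qr\cdot\frac1k\sum_{l=1}^k\frac{|z_l|}{s}\Big)\Big).$$

*The random map does not depend on $r$ or $k$.*

**Proof:** The *type* of a piece in row $i$ consists of its interval of columns $I$, its integer vector, and the product of its step with $d_i^{-1/2}$. The last is a power of two with $O(\log n)$ possible values. So there are $P''=O(Nn^{1/4}\log n)$ types, and the type of a piece is found in constant time. The sum $\sum_{j\in I}b_{ij}z_j$ depends only on $z$ and on the type $\alpha$. Denote it by $c_\alpha(z)$.

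The intervals of a given depth partition the columns. Hence the sum of $c_\alpha(z)^2$ over the pieces of that depth is at most $\sum_I|Bz_I|^2\le|z|^2$, where $z_I$ is the restriction of $z$ to $I$. By Cauchy–Schwarz,

$$\sum_{\text{pieces}}|c_\alpha(z)|\le\sum_j\sqrt{P_j}\,|z|\le C\sqrt P\,|z|,\qquad \sum_{\text{types that occur}}|c_\alpha(z)|\le\sqrt{\ell P''}\,|z|.\tag{3}$$

Put $\tau=s/(q\sqrt{P'})$. For each type $\alpha$ that occurs and each $l$, draw a standard Gaussian $g_{\alpha l}$, and round $c_\alpha(z_l)/\tau+qg_{\alpha l}$ without bias to an adjacent integer $y_{\alpha l}$. Coordinate $i$ of the $l$-th output is $\tau\sum y_{\alpha l}$, summed over the pieces of row $i$. This is a noisy product in which $G$ is $\tau q$ times the incidence matrix of rows and types, and $\|G\|_F=\tau q\sqrt{P'}=s$.

It remains to compute the sums. Call a vector in $\mathbb Z^k$ *short* if its $\ell_1$ norm is at most $rk$. By (2) there are at most $n^{1/4}$ short vectors. Split each $y_\alpha=(y_{\alpha l})_{l\le k}$ greedily into at most $1+|y_\alpha|_1/(rk)$ short vectors, and store the list of their serial numbers, again using a trie.

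For a given row, go through the lists of its pieces and count the occurrences of each short vector, at constant cost per occurrence. The $k$ sums are then recovered from the counts in time $O(kn^{1/4})$, which is $o(P)$ over all rows. Write $\rho=\frac1k\sum_l|z_l|/s$. As $E|y_{\alpha l}|\le|c_\alpha(z_l)|/\tau+q+1$, the first part of (3) bounds the expected number of occurrences by $CP(1+(q/r)(1+\rho))$.

Preparing the list of a type costs $O(k\ell+|y_\alpha|_1)$, with the rounding done by counting. By the second part of (3), the expected total is $O(kq\sqrt{\ell P''P}\,(1+\rho))$. Since $P''/P=O(n^{-3/4}\log^2n)$, $k\le\log n$ and $r\le n^{1/4}$, this is $O(P(q/r)(1+\rho))$. $\square$

## 4 The power method with deletions

The following lemma explains why deleting coordinates does not force us to restart the power method.

**Lemma 4.1** *Let $M$ be symmetric, and let $I=\Pi_0,\Pi_1,\dots,\Pi_T$ be orthogonal projections onto a decreasing sequence of subspaces. Then*

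$$\|\Pi_TM\,\Pi_{T-1}M\cdots\Pi_1M\|\ge\|\Pi_TM\Pi_T\|^T.$$

**Proof:** Assume $\lambda=\|\Pi_TM\Pi_T\|>0$. Choose a unit vector $y_T$ in the range of $\Pi_T$ with $|\Pi_TMy_T|=\lambda$, and define $y_{t-1}=\Pi_{t-1}My_t$. Then $|y_{T-1}|\ge\lambda$. For $0<t<T$ the vector $y_{t+1}$ lies in the range of $\Pi_{t-1}$, so

$$|y_t|^2=y_t\cdot My_{t+1}=y_{t+1}\cdot My_t=y_{t+1}\cdot y_{t-1}\le|y_{t+1}||y_{t-1}|.$$

All the ratios $|y_{t-1}|/|y_t|$ are therefore at least $\lambda$, and $|y_0|\ge\lambda^T$. The transpose of the product maps $y_T$ to $y_0$. $\square$

We now describe the main procedure. Its input is a probability vector $\mu$ with positive entries, a number of rounds $T$, a number $\delta$ with $1/\delta$ an integer, and a symmetric $N$ by $N$ matrix $M$ with $\|M\|\le1/\delta$. We assume $\delta\le\delta_0$, a sufficiently small absolute constant, and put

$$\theta=\delta^9,\qquad q=\theta^{-2},\qquad H=\theta^{-5}=\delta^{-45}.$$

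Start with $S_0=\emptyset$, $s_1=N^{-1/2}$, and $T+1$ independent Gaussian vectors with mean zero and covariance $N^{-2}I$, called *copies*. Let $\Pi_t$ be the projection that erases the coordinates in $S_t$. Round $t$, for $1\le t\le T$, has three steps.

1. Apply to each remaining copy, independently, the same noisy product by $M$ of level $s_t$ and precision $q$, followed by $\Pi_{t-1}$.
2. Remove copy number $t$, and let $\hat h$ be its value. Form $S_t$ by adding each $i$ to $S_{t-1}$ independently with probability $\min(1,\hat h_i^2/\mu_i)$. Define $s_{t+1}^2=s_t^2/4+\delta^4|\hat h|^2$.
3. Apply $\Pi_t$ to the remaining copies.

The last copy is never removed. Let $z^0$ be its initial value, and let $h^t$ and $z^t$ be its values after steps 1 and 3 of round $t$. The output consists of $S=S_T$ and vectors $\zeta^0,\dots,\zeta^T$, where $\zeta_i^t=z_i^t$ if $\sum_{t'=0}^T(z_i^{t'})^2\le H\mu_i$, and $\zeta^t_i=0$ otherwise. Thus

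$$\sum_t(\zeta_i^t)^2\le H\mu_i\quad\text{for all }i.\tag{4}$$

**Proposition 4.2** *Put $\mathcal E=E\sum_{t=0}^T|z^t|^2$, so that $E\sum_t|\zeta^t|^2\le\mathcal E$. Then:*

*(i) $E\mu(S)\le2\delta^{-2}\mathcal E$.*

*(ii) $E\sum_{t=1}^T\zeta^t\cdot M\zeta^{t-1}\ge(1-\delta)\mathcal E-\delta^{-5}/N$.*

*(iii) $E\|\Pi_TM\Pi_T\|^{2T}\le2HN^2$.*

*(iv) Every copy $z$ that enters round $t$ satisfies $E(|z|/s_t)\le\delta^{-12}$.*

**Proof:** Give each copy its own independent source of randomness. Let $\mathcal F_t$ be generated by the sources of the first $t$ copies and the deletion coins of the first $t$ rounds, and let $\mathcal F=\mathcal F_T$. The levels and projections used up to step 1 of round $t$ are determined by $\mathcal F_{t-1}$. Hence, given $\mathcal F_{t-1}$, the vector $\hat h$ of round $t$ and the vector $h^t$ are independent and identically distributed. The source of the last copy is independent of $\mathcal F$, so $h^t$ has this same distribution given $\mathcal F$.

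Condition on $\mathcal F$. Let $X$ be either $h^t$ or one of its coordinates, and suppose $v=E|X|^2>0$. We claim that

$$\mathrm{Prob}[\,|X|\le\theta\sqrt v\,]\le C\theta,\qquad\text{and}\qquad EX^4\le Cv^2\ \text{ if }X\text{ is a coordinate}.\tag{5}$$

Unfolding the recursion gives $X=\gamma+\xi$. Here $\gamma$ is a fixed linear function of $z^0$ and the Gaussian vectors $g$, and $\xi$ is a linear function of the vectors $e$, with the same coefficients as the vectors $g$. The entries of the vectors $e$ are martingale differences, bounded by $\theta^2$ and uncorrelated with all the Gaussians. With $\sigma^2=E|\gamma|^2$ we get $E|\xi|^2\le\theta^4\sigma^2$ and $\sigma^2\le v\le2\sigma^2$. Azuma's Inequality now gives the bound on the fourth moment. If $\lambda_j$ are the eigenvalues of the covariance of $\gamma$, then for $a>0$,

$$\mathrm{Prob}[\,|\gamma|\le a\sigma]\le\sqrt e\,Ee^{-|\gamma|^2/(2a^2\sigma^2)}=\sqrt e\prod_j\Big(1+\frac{\lambda_j}{a^2\sigma^2}\Big)^{-1/2}\le\sqrt e\,a.$$

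Taking $a=3\theta$ and using $\mathrm{Prob}[\,|\xi|>\theta\sigma]\le\theta^2$ proves (5).

Put $\mathcal H=E\sum_{t=1}^T|h^t|^2$ and $\mathcal N=E\sum_{t=1}^Ts_t^2$. These numbers and $\mathcal E$ are finite. The noise of round $t$ has mean zero and second moment at most $2s_t^2$. Together with the definition of $s_{t+1}$, this gives $\mathcal H\le\delta^{-2}\mathcal E+2\mathcal N$ and $\mathcal N\le\frac43(1/N+\delta^4\mathcal H)$. As $\mathcal E\ge E|z^0|^2=1/N$, it follows that

$$\mathcal N\le2/N+2\delta^2\mathcal E,\qquad\mathcal H\le2\delta^{-2}\mathcal E.\tag{6}$$

Let $v_i^t=E[(h_i^t)^2\mid\mathcal F_{t-1}]/\mu_i$, and let $p_i^t$ be the probability, given $\mathcal F_{t-1}$, that $i\in S_t\setminus S_{t-1}$. Clearly $p_i^t\le v_i^t$. Hence $E\mu(S)\le\mathcal H$, which proves (i).

We next bound the truncation loss $\mathcal L=E\sum_t|z^t-\zeta^t|^2$. Call a round $t\ge1$ *light* for $i$ if $v_i^t\le\theta^{-2}$. Write $\sum_{t\ge0}(z_i^t)^2/\mu_i=X_i+Y_i$, where $X_i$ is the contribution of the light rounds. In a round that is not light, (5) gives $1-p_i^t\le C\theta$. Since $E[(z_i^t)^2\mid\mathcal F_{t-1}]=\mu_iv_i^t(1-p_i^t)$, we obtain

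$$\sum_i\mu_iEY_i\le1/N+C\theta\mathcal H.$$

By (5) and the Paley–Zygmund Inequality, $p_i^t\ge c\min(1,v_i^t)$. So $v_i^t\le C\theta^{-2}p_i^t$ in a light round, and (5) with Minkowski's Inequality yields $E[X_i^2\mid\mathcal F]\le C\theta^{-4}(\sum_tp_i^t)^2$. A coordinate is deleted at most once, so $E[\sum_{t'\ge t}p_i^{t'}\mid\mathcal F_{t-1}]\le1$. Therefore $E(\sum_tp_i^t)^2\le2E\sum_tp_i^t$, and

$$\sum_i\mu_iEX_i^2\le C\theta^{-4}\mathcal H.$$

If $X_i+Y_i>H$, then $X_i+Y_i\le2Y_i+4X_i^2/H$, as one sees by considering which summand is larger. Consequently

$$\mathcal L\le2/N+C\theta\mathcal H\le2/N+\delta^6\mathcal E.\tag{7}$$

By (4), $\mathcal E-\mathcal L\le H$, and so $\mathcal E\le2H$. Given $\mathcal F$, the noise is uncorrelated with $z^0$, whence

$$E[\,|z^T|^2\mid\mathcal F]\ge N^{-2}\|\Pi_TM\cdots\Pi_1M\|_F^2.$$

Lemma 4.1 now implies (iii).

For (ii), the noise has mean zero given $\mathcal F$ and $z^{t-1}$, so

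$$E\,z^t\cdot Mz^{t-1}=E|\Pi_tMz^{t-1}|^2\ge E|z^t|^2-2Es_t^2.$$

By (6), the sum over $1\le t\le T$ is at least $(1-4\delta^2)\mathcal E-5/N$. Replacing $z$ by $\zeta$ changes this sum by at most

$$2\delta^{-1}\sqrt{\mathcal{LE}}\le\delta^2\mathcal E+\delta^{-4}\mathcal L\le2\delta^2\mathcal E+2\delta^{-4}/N,$$

using (7). This proves (ii).

Finally, let $\rho_t=E[\,|z^{t-1}|^2\mid\mathcal F]^{1/2}/s_t$, which is determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, all the copies entering round $t$ have the same distribution, so for (iv) it suffices to bound $E\rho_t$. We have $\rho_1=1$ and $\rho_{t+1}\le w/s_{t+1}$, where

$$w=E[\,|h^t|^2\mid\mathcal F]^{1/2}\le(\rho_t/\delta+\sqrt2)s_t.$$

If $|\hat h|\ge\theta w$, then $\rho_{t+1}\le\delta^{-11}$. By (5), the opposite event has probability at most $C\theta$ given $\mathcal F_{t-1}$, and on it $s_{t+1}\ge s_t/2$ gives $\rho_{t+1}\le2\rho_t/\delta+3$. Thus $E\rho_{t+1}\le\delta^{-11}+1+\frac12E\rho_t$, and (iv) follows by induction. $\square$

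**Corollary 4.3** *Suppose in addition that the weights are admissible, and that $M$ is $aB$ plus a diagonal matrix, with $0<a\le1/\delta$. If $\delta\ge n^{-1/200}$ and $T=O(\log n/\log(1/\delta))$, then the procedure runs in expected time $O(nm/\log(1/\delta))$.*

**Proof:** A noisy product by $B$ of level $s/a$ gives one by $M$ of level $s$. Apply Lemma 3.1 with $r=\delta^{-31}$ and the largest permitted $k$, which is $\Theta(\log n/\log(1/\delta))$ and at least $1$. The copies form $O(1)$ batches. As $(q/r)\,a\,\delta^{-12}\le1$, part (iv) shows that a round takes expected time $O(P+NT)=O(nm/\log n)$. $\square$

## 5 The algorithm

### 5.1 Finding the weights

Our first goal is to find admissible weights for which $R=\mathrm{tr}D/V$ is bounded. The algorithm does not know $R$. From now on $1/\delta_0$ is a power of $16$.

**Lemma 5.1** *Let the weights be admissible, and let $1/\delta$ be a power of $16$ with $n^{-1/200}\le\delta\le\delta_0$. One run of the procedure gives new weights that are admissible with probability at least $1-1/N$. The value of $R$ does not increase. If $R\ge\delta^{-50}$, then with probability at least $1-8\delta$ it is multiplied by at most $\delta^{1/4}$.*

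**Proof:** Run the procedure with $M=B/\delta$ and $T=46+\lceil3\log N/\log(1/\delta)\rceil$, and put $\kappa=\sqrt\delta$. If $\mu(S)>\delta$, keep the old weights. Otherwise multiply $d_i$ by $4/\kappa$ for $i\in S$, and by $4\kappa$ for $i\notin S$. This multiplies the trace by at most $8\kappa\le\delta^{1/4}$.

By (iii) and Markov's Inequality, $\|\Pi_TB\Pi_T\|\le\kappa$ except with probability $2HN^2\delta^T\le1/N$. When this holds, every vector $x$, with parts $x'$ on $S$ and $x''$ off $S$, satisfies

$$|x\cdot Bx|\le|x'|^2+2|x'||x''|+\kappa|x''|^2\le(4/\kappa)|x'|^2+4\kappa|x''|^2 .$$

So the new weights are admissible.

By (4), the vectors $u_i=(\zeta_i^t)_{t=1}^T/\sqrt{H\mu_i}$ and $v_i=(\zeta_i^{t-1})_{t=1}^T/\sqrt{H\mu_i}$ have length at most $1$. Therefore

$$\sum_t\zeta^t\cdot M\zeta^{t-1}=\frac{H}{\delta\,\mathrm{tr}D}\sum_{ij}w_{ij}\,u_i\cdot v_j\le\frac{\delta^{-46}}R .$$

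If $R\ge\delta^{-50}$, then (ii) and $N\ge\delta^{-9}$ give $\mathcal E\le4\delta^4$. By (i), $E\mu(S)\le8\delta^2$, and so $\mu(S)\le\delta$ with probability at least $1-8\delta$. $\square$

Using this lemma $\log n$ times with a constant $\delta$ would be too slow. Runs with smaller $\delta$ are both cheaper and more effective, so we start with those.

**Proposition 5.2** *There is an absolute constant $R_0$ such that, in time $O(nm)$ and with probability at least $0.9$, one can find admissible weights with $\mathrm{tr}D\le R_0V$.*

**Proof:** Initially let every $d_i$ be the power of four in $[\|W\|_F,4\|W\|_F)$. These weights are admissible, and $R\le4N\le n^4$, because $\|W\|_F\le V$ by (1).

Put $\delta_j=\delta_0^{2^j}$, and let $J$ be the largest index with $\delta_J\ge n^{-1/200}$. Then $R\le\delta_J^{-1600}$. For $j=J,J-1,\dots,0$, apply Lemma 5.1 with $\delta=\delta_j$ exactly $6400$ times. Suppose no application fails. If $R\le\delta_j^{-1600}$ before stage $j$, then $R\le\delta_j^{-50}$ after it, and for $j>0$ this is at most $\delta_{j-1}^{-1600}$. So we finish with $R\le R_0=\delta_0^{-50}$.

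The probability of a failure is at most $C\sum_j\delta_j+o(1)\le0.05$. The weights remain powers of four, and change by a total factor of at most $\prod_j\delta_j^{-6400}\le n^C$. By Corollary 4.3, the expected time spent up to the first failure is $\sum_jO(nm/2^j)=O(nm)$. Stopping at twenty times this bound loses a further $0.05$ in probability. $\square$

### 5.2 Constructing the vectors

**Proposition 5.3** *Given admissible weights with $\mathrm{tr}D\le R_0V$, one can find, in time $O(nm)$ and with probability at least $0.8$, vectors $\hat u_i$ in the unit ball of $\mathbb R^k$ with $\sum w_{ij}\hat u_i\cdot\hat u_j\ge(1-6R_0\epsilon)V$. The dimension $k$ depends only on $\epsilon$.*

**Proof:** For a family of vectors $u=(u_i)$ put $\|u\|_\mu^2=\sum\mu_i|u_i|^2$ and $\Phi(u)=\sum w_{ij}u_i\cdot u_j/\mathrm{tr}D$. By admissibility, the bilinear form of $\Phi$ has norm at most $1$ with respect to $\|\cdot\|_\mu$. Let $u^*$ maximize $\Phi$ subject to $|u_i^*|\le1$. Its value $\Phi^*=V/\mathrm{tr}D$ lies in $[1/R_0,1]$. Define

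$$L=1+1/\epsilon,\qquad\psi(s)=L\max(0,\sqrt s-1)^2,\qquad F(u)=\Phi(u)-\sum_i\mu_i\psi(|u_i|^2).$$

The function $\psi$ is convex and continuously differentiable, with $0\le\psi'\le L$. It vanishes on $[0,1]$, and $\psi''(s)=\frac L2s^{-3/2}$ for $s>1$.

Let $\hat u_i=u_i/\max(1,|u_i|)$ and $\eta=\|u-\hat u\|_\mu$. The penalty equals $L\eta^2$, so

$$F(u)\le\Phi(\hat u)+2\eta+\eta^2-L\eta^2\le\Phi(\hat u)+\epsilon\le2.\tag{8}$$

It therefore suffices to reach $F(u)>\Phi^*-5\epsilon$. The first inequality in (8) also shows that $F(u)\ge-1$ implies $\eta\le1$, and hence $\|u\|_\mu\le2$.

Suppose $-1\le F(u)\le\Phi^*-5\epsilon$. Let $\omega_i=\psi'(|u_i|^2)$, $\Omega=\mathrm{diag}(\omega_i)$ and $\Psi(v)=\Phi(v)-\sum\mu_i\omega_i|v_i|^2$. By convexity of $\psi$, we have $\Psi(u^*)-\Psi(u)\ge F(u^*)-F(u)\ge5\epsilon$. So one of the following cases holds.

**Case 1:** $\Psi(u)\le-\epsilon$. For $0\le\tau\le1/2$, the second derivative of $\psi((1-\tau)s)$ in $\tau$ is at most $2L\sqrt s$. Hence

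$$F(\sqrt{1-\tau}\,u)\ge F(u)-\tau\Psi(u)-2L\tau^2 .$$

With $\tau=\epsilon/(4L)$, the gain is at least $\epsilon^2/(8L)$.

**Case 2:** $\Psi(u^*)\ge4\epsilon$. Put $L'=L+1+\epsilon$ and

$$M=\big(B-\Omega+(L+1)I\big)/L'.$$

This matrix is positive semidefinite and has norm at most $2$. Run the procedure with a fixed $\delta\le\min(\delta_0,\epsilon/(2L'))$, and with $T=O(\log n)$ so large that $(1+\epsilon/L')^{2T}\ge4HN^2$. By (iii), with probability at least $1/2$ we have $\|\Pi_TM\Pi_T\|\le1+\epsilon/L'$. The eigenvalues of $B-\Omega$, restricted to the complement of $S$, are then at most $2\epsilon$.

Erasing the vectors $u_i^*$ with $i\in S$ decreases $\Psi(u^*)$ by at most $2\sqrt{\mu(S)}$. On the above event, therefore, $4\epsilon-2\sqrt{\mu(S)}\le2\epsilon$, that is, $\mu(S)\ge\epsilon^2$. By (i), $\mathcal E\ge\delta^2\epsilon^2/4$.

Take independent random signs $\xi_0,\dots,\xi_T$, and let $x_i=\sum_t\xi_t\zeta_i^t/\sqrt{\mu_i}$. Since $M$ is positive semidefinite, $\sum_{t=0}^T\zeta^t\cdot M\zeta^t\ge\sum_{t=1}^T\zeta^t\cdot M\zeta^{t-1}$. Using (ii), we get for large $n$

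$$E\Psi(x)=E\sum_t\zeta^t\cdot\big(L'M-(L'-\epsilon)I\big)\zeta^t\ge(\epsilon-L'\delta)\mathcal E-\frac{L'\delta^{-5}}N\ge\beta,$$

where $\beta=\delta^2\epsilon^3/10$. Also $Ex_i^4\le3H^2$, by (4). Append $\sqrt\tau\,x_i$ to $u_i$ as a new coordinate. As $\psi'$ is $L/2$-Lipschitz, the expected gain in $F$ is at least $\tau\beta-LH^2\tau^2$. For $\tau=\beta/(2LH^2)$ this equals $\beta^2/(4LH^2)$.

The algorithm starts at $u=0$. In each iteration it forms both candidates and keeps the best of these two and $u$. Then $F$ never decreases, and while $F\le\Phi^*-5\epsilon$ its expected gain is at least some $\gamma>0$ depending only on $\epsilon$. By (8) the total gain is at most $2$. After $k=\lceil20/\gamma\rceil$ iterations, the goal has therefore been reached with probability at least $0.9$.

The dimension is at most $k$, so $F$ is evaluated in time $O(nm)$. Each run of the procedure takes expected time $O(nm)$, by Corollary 4.3. We stop at ten times the bound on the total expected time. $\square$

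### 5.3 Rounding

We finish as in [22]. The vectors of Proposition 5.3 give a solution of the semidefinite program of $\tilde A$ with value at least $(1-C\epsilon)\mathrm{SDP}(\tilde A)$. Move each vector to the nearest point of a fixed $\epsilon$-net in the unit ball of $\mathbb R^k$. By bilinearity, this loses at most $2\epsilon\,\mathrm{SDP}(\tilde A)$.

Add up the rows of $\tilde A$ that have the same net point, and then the columns. In time $O(nm)$ we obtain a matrix $A_2$ of bounded size with $\mathrm{SDP}(A_2)\ge(1-C\epsilon)\mathrm{SDP}(\tilde A)$. Find optimal signs for $A_2$ by exhaustive search, and give each row and column of $\tilde A$ the sign of its group. By Grothendieck's Inequality, the resulting value is at least $(1-C\epsilon)\|\tilde A\|_{\infty\mapsto1}/K_G$.

By Lemma 2.2, with probability at least $0.9$ we have $\|\tilde A-A\|_{\infty\mapsto1}\le200\epsilon\|A\|_{\infty\mapsto1}$. Altogether, with probability at least $1/2$ the signs have ratio at least $1/K_G-C\epsilon$ for the original matrix. A candidate is evaluated in linear time, so we can repeat the algorithm $\lceil\log_2(1/\epsilon)\rceil$ times and keep the best. Rescaling $\epsilon$, and passing from signs to sets as in Section 2, gives the main result.

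**Theorem 5.4** *For every fixed $\epsilon>0$ there is a randomized real RAM algorithm that, given a real $n$ by $m$ matrix $A$, runs in time $O(nm)$ and returns sets $I,J$ which, with probability at least $1-\epsilon$, satisfy*

$$\Big|\sum_{i\in I,j\in J}a_{ij}\Big|\ge\Big(\frac1{K_G}-\epsilon\Big)\|A\|_C.\qquad\square$$

The order of the running time is optimal. Fix $k$, and place $k$ independent random signs at random positions of a large zero matrix. With probability $1-o(1)$ they lie in distinct rows or in distinct columns, and then the cut-norm is at least $k/2$. An algorithm that reads $o(nm)$ entries sees none of the signs with probability $1-o(1)$, so its output has $E|A(I,J)|\le\sqrt k+o(1)$. As $k$ is arbitrary, it guarantees no constant ratio.

## 6 Quantum queries

In this section $A$ is an $n$ by $n$ matrix with entries of finite precision, given by the standard quantum query oracle. We count only queries, and $\tilde O$ hides powers of $\log n$ and constants depending on $\epsilon$.

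Kothari and O'Donnell [16] showed that $O(k)$ calls to a circuit generating a random variable of unknown standard deviation $\sigma$ suffice to estimate its mean within $\sigma/k$, with probability $2/3$. Apply this to a random entry of a vector $b\in\mathbb R^K$, where $K\le n^{O(1)}$, and take medians. This gives the following.

**Fact:** *For $k\ge1$, the sum of the entries of $b$ can be estimated within $|b|/k$, with failure probability $n^{-10}$, using $\tilde O(k\sqrt K)$ queries.*

Applied to the squares of the entries, the Fact gives $|b|$ within a factor of $2$. Hence any prescribed error $\tau$ in the sum can be achieved with $\tilde O(\sqrt K(1+|b|/\tau))$ queries.

**Theorem 6.1** *For every fixed $\epsilon>0$, a quantum algorithm with $\tilde O(n^{3/2})$ queries finds, with probability at least $2/3$, sets $I,J$ with $|A(I,J)|\ge(1/K_G-\epsilon)\|A\|_C$.*

**Proof:** We make $\tilde O(n)$ estimates in all. With probability $1-o(1)$ none fails, and we count queries only up to the first failure.

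First estimate each row sum within $\epsilon|a_i|$, each column sum within $\epsilon|a^j|$, and the total sum within $\epsilon\|A\|_F$. By (1), this determines the added row and column of $A'$ with total error at most $C\epsilon\|A\|_C$. Use the resulting matrix as $\tilde A$, with no sampling or quantization, so that $N=2n+2$. The tiles and the restrictions on the weights served only to bound the running time, so the other conclusions of Sections 4 and 5 still hold.

For admissible weights we implement a noisy product by $B$, with $G=(s/\sqrt N)I$, as follows. Put $\tau=s/(q\sqrt N)$. Coordinate $i$ of the output is

$$\tau\big\lfloor(Bz)_i/\tau+qg_i+U_i\big\rfloor,$$

where $U_i$ is uniform in $[0,1]$. To find it, estimate $(Bz)_i$ within $2^{-j}\tau$ for $j=1,2,\dots,\lceil\log_2N\rceil$, stopping once the integer part is determined. If it never is, read the whole row. Because of $U_i$, stage $j$ is reached with probability $O(2^{-j})$. The expected cost is thus $\tilde O(\sqrt N(1+r_i/\tau))$, where $r_i^2=\sum_jb_{ij}^2z_j^2$.

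The columns of $B$ have length at most $1$, so $\sum_ir_i\le\sqrt N|z|$. The whole product therefore takes $\tilde O(N^{3/2}(1+q|z|/s))$ queries in expectation. By (iv), a run of the procedure with constant $\delta$ and $T=O(\log n)$ takes $\tilde O(n^{3/2})$.

To find the weights, start from a constant factor upper estimate of $\|W\|_F$, and apply Lemma 5.1 $C\log n$ times with $\delta=\delta_0$. While $R\ge R_0$, each application reduces $R$ by a constant factor with probability at least $1/2$. So with probability $1-o(1)$ we end with admissible weights and $R\le R_0$.

In Proposition 5.3, $\Phi(u)$ is the sum of the entries of a vector in $\mathbb R^{N^2}$ of length at most $\|u\|_\mu^2$. By (4), $\|u\|_\mu^2=O(\log n)$ for every candidate. The Fact with $k=\sqrt n$ thus evaluates $F$ within $o(1)$. Over a bounded number of iterations these errors change the gains by $o(1)$, and $F$ stays above $-1$. Likewise, each entry of $A_2$ is found within $\|\tilde A\|_F/\sqrt n=o(\mathrm{SDP}(\tilde A))$.

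The success probability is $0.9-o(1)$. Stop at ten times the bound on the expected number of queries, and rescale $\epsilon$. $\square$

The matching lower bound uses the adversary method of Ambainis [3].

**Proposition 6.2** *For every fixed $\rho>0$, a quantum algorithm that finds $I,J$ with $|A(I,J)|\ge\rho\|A\|_C$, with probability at least $2/3$ on every input, makes $\Omega(n^{3/2})$ queries.*

**Proof:** Let each row of $A$, independently, be zero with probability $1/2$, and otherwise contain one random sign in a random position. With probability $1-o(1)$, $\|A\|_C\ge n/5$. Sampling $Kn$ random entries estimates $A(I,J)$ with variance at most $n^2/K$. So with $O(n/\rho^2)$ further queries the algorithm can also output a sign $\xi$ with $E[\xi A(I,J)]\ge\rho n/10$. Let $Q$ be the total number of queries, and defer all measurements to the end.

Let $\phi$ be the state of the algorithm on $A$, and $\phi_i$ its state on $A$ with row $i$ erased. Let $P_i$ project onto queries to the nonzero entry in row $i$ of $A$, with $P_i=0$ if there is none. Let $R_i$ project onto all queries to row $i$. One query changes $\langle\phi,\phi_i\rangle$ by at most $2|P_i\phi||P_i\phi_i|$, and $\sum_i|P_i\phi|^2\le1$. Row $i$ is independent of $\phi_i$, and $\phi=\phi_i$ when that row is zero. Therefore

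$$E|P_i\phi_i|^2=\frac1{2n}E|R_i\phi_i|^2\le\frac1nE|R_i\phi|^2,$$

and these terms sum to at most $1/n$. By Cauchy–Schwarz, the final states satisfy $\sum_iE|\phi-\phi_i|^2\le4Q/\sqrt n$.

If the output were read from $\phi_i$, row $i$ would contribute zero to $E[\xi A(I,J)]$. Its actual contribution is thus at most $2E|\phi-\phi_i|$. Summing over $i$ gives $\rho n/10\le4(Q\sqrt n)^{1/2}$, as required. $\square$

## 7 Concluding remarks

- Let $A$ have entries in $[-1,1]$, and let $0<\eta<1/2$ be arbitrary, possibly depending on $n$. The greedy method of [11] writes $A$ as a sum of $O(\eta^{-2})$ cut matrices and a remainder of cut-norm at most $\eta nm$, using one constant factor approximation per step (see [2]). With Theorem 5.4, repeated $O(\log(1/\eta))$ times per step, it succeeds with probability $0.9$ in time $O(nm\,\eta^{-2}\log(1/\eta))$.

- The exhaustive search of Subsection 5.3 takes time doubly exponential in a power of $1/\epsilon$, as in [22], though this time does not depend on $n$ or $m$. The other constants are also far from practical.

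- Our running time is linear in the number of all entries. We do not know whether a constant ratio is attainable in time linear in the number of nonzero entries, or deterministically in time $(nm)^{1+o(1)}$.
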